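# How Many Coordinate Averages Does a Two Sample Test Need in High Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpoint distance tests see $p$-dimensional data only through averages over the coordinates. Zhu and Shao showed that, under weak dependence and with small samples, the energy and kernel permutation tests have trivial power when the two populations share their bivariate marginals. We study how far this extends to all tests based on $d$ coordinate averages, with arbitrary summands of $O(\log p)$ digits. The first population has i.i.d. coordinates. In the second, a fixed fraction $\beta\in(0,1)$ of the coordinates is grouped, at unknown positions, into independent blocks with a fixed non-product law $P$ and unchanged univariate marginals. If $P$ is not pairwise independent, a bounded number of averages attains any prescribed error probabilities. If $P$ is pairwise independent, the number needed is $p^{1-1/\theta(P)+o(1)}$, where $\theta(P)\ge2$ is a Brascamp–Lieb exponent of $P$. Below this threshold the worst-case power is asymptotically trivial, whatever the sample sizes. Above it, $O(\log p)$ observations suffice. The exponent of $p$ is therefore either $0$ or in $[1/2,1)$, and every such value occurs.

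## 1 Introduction

Comparing two populations on many variables usually begins by reducing the data to a few summaries. Given independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ in $\mathbb R^p$, the problem is to test
$$H_0:F=G\quad\text{versus}\quad H_A:F\ne G .$$
The energy distance [16] and the maximum mean discrepancy [10] reduce the data to interpoint dissimilarities. Zhu and Shao [20] treat both through the form
$$k(X,Y)=\varphi\Big\{\frac1p\sum_{u=1}^p\psi(x_u,y_u)\Big\}.\tag{1}$$
They work under weak dependence, with sample sizes that are fixed or grow slowly. They prove that the resulting permutation tests are inconsistent when the univariate marginals of $F$ and $G$ agree, and have trivial power when the bivariate marginals agree. They close by asking whether differences beyond univariate marginals can be detected, and by tests of what form.

Later work has analysed or modified particular statistics. Chakraborty and Zhang [6] apply (1) to prespecified groups of coordinates. Gao and Shao [8] and Yan and Zhang [19] identify the moment differences that kernel statistics detect at larger sample sizes. These results do not say whether the limitation belongs to the statistic, to the sample size, or to the averaging in (1). We address two questions.

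1. Which of the two barriers in [20] remains when the summands, the decision rule and the sample sizes are all arbitrary?
2. How many coordinate averages are needed to cross it?

We answer both for hidden block alternatives, which generalize Example 4.4 of [20]. Here $F$ has i.i.d. coordinates. The law $G$ has the same univariate marginals, but a fraction $\beta\in(0,1)$ of its coordinates lies in independent blocks with a non-product law $P$. For summands of $O(\log p)$ digits, our results are as follows.

(i) The univariate barrier is a property of the statistic. If $P$ has a dependent pair, boundedly many averages and observations suffice (Theorem 3.1).

(ii) The bivariate barrier is a property of averaging. If $P$ is pairwise independent, $o(p^{1-1/\theta(P)}/\log p)$ averages give trivial worst-case power at every sample size. The exponent is exact for every such $P$ (Theorem 3.2).

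(iii) For arbitrary $F$ and $G$ separated by a fixed Kolmogorov distance on linearly many disjoint sets of $r\ge3$ coordinates, $O(p^{1-1/r}\log^3p)$ averages suffice. No smaller exponent works for every separation (Theorem 3.3).

The main result is (ii). Its exponent is not determined by the order up to which the marginals agree. It also varies with the strength of the dependence.

The closest earlier work is in communication complexity. Gavinsky et al. [9] and Verbin and Yu [18] prove lower bounds for detecting hidden parities of bits, and [3] treats sums over larger finite alphabets. Kallaugher, Kapralov and Price [11] show that the sketching complexity of counting a subgraph is governed by its fractional vertex cover number. Their theorem has the same shape as ours, with a sampling scheme matched by a simultaneous-message lower bound. These proofs use Fourier analysis of linear constraints. Our block law is arbitrary, and each coordinate carries a whole sample of unrestricted size. The main new tool is a decomposition of posterior densities whose constants do not depend on the sample space (Lemma A.1).

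Several other ingredients are known. Adding the planted structure in stages is a standard hybrid argument, as in [12]. The link between hypercontractive inequalities and small sets goes back to Ahlswede and Gács [1], and general Brascamp–Lieb inequalities are treated in [5]. Selecting coordinates by their values is in the spirit of bucketing methods for nearest neighbours [7]. Theorem 3.1 uses the variance idea behind the sketch of [2].

### 1.1 Notation

Let $N=n+m$, and let
$$W_u=(x_{1u},\dots,x_{nu},y_{1u},\dots,y_{mu})\in\mathbb R^N$$
be the $u$th column of the pooled data matrix. The rejection probability of a test is $\pi(F,G)$. The Kolmogorov distance between two laws on $\mathbb R^j$ is the supremum distance between their distribution functions. We write $t_+=\max(t,0)$ and $t\wedge t'=\min(t,t')$, and set $0^0=1$. All functions are measurable, and limits are taken as $p\to\infty$.

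## 2 Two Sample Tests Based on Coordinate Averages

An *additive test with $d$ averages and precision $Q$* computes
$$\Psi=\frac1p\sum_{u=1}^p\psi_u(W_u),\qquad \psi_u:\mathbb R^N\to\{-Q,\dots,Q\}^d,\tag{2}$$
and rejects with probability $R(\Psi)$. Here $d$ and $Q$ are positive integers. The functions $\psi_u$ and $R$ are otherwise arbitrary. They may depend on $n,m,p$ and on auxiliary randomness independent of the data.

Some limit on precision is needed, since a single real number can encode the whole data set. We say that the precision is *polynomial* if $\log Q=O(\log p)$. Table 1 lists tests that take the form (2) once their summands are stored to finitely many digits.

| Test | $d$ |
|---|---|
| Any function of the matrix of dissimilarities (1), including energy and kernel tests with a bandwidth chosen from that matrix, graph-based tests, and the test of [4] | $N(N-1)/2$ |
| The $L^1$ energy test, or any sum of univariate statistics, evaluated at $S$ permutations | $S$ |
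| Any function of $J$ random linear projections of the observations | $NJ$ |

*Table 1. Some additive tests.*

**Remark 2.1.** Rounding is harmless for stable rules. Suppose that real summands are bounded by $p^K$ and that $R$ is $p^K$-Lipschitz in the maximum norm. Rounding the summands to multiples of $p^{-K-1}$ changes every rejection probability by at most $1/p$. After rescaling, the test has polynomial precision.

## 3 Power Analysis for Additive Tests

### 3.1 Hidden Block Alternatives

Fix a law $P$ on $\mathbb R^r$ whose univariate marginals all equal $\mu$, with $P\ne\mu^{\otimes r}$. Put $F_0=\mu^{\otimes p}$. Let $\mathcal G(P,b)$ be the set of laws obtained from
$$P^{\otimes b}\otimes\mu^{\otimes(p-rb)}$$
by permuting coordinates. Every $G\in\mathcal G(P,b)$ has the univariate marginals of $F_0$. It also has the bivariate marginals of $F_0$ exactly when $P$ is pairwise independent.

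Let $\zeta\sim P$. Call $T\subseteq\{1,\dots,r\}$ *independent* if the variables $\zeta_i$, $i\in T$, are mutually independent, and *dependent* otherwise. Let $\kappa+1$ be the smallest size of a dependent set. A vector $c\in[0,1]^T$ is *admissible* if the Brascamp–Lieb inequality
$$E\prod_{i\in T}f_i(\zeta_i)^{c_i}\le\prod_{i\in T}\{Ef_i(\zeta_i)\}^{c_i}\tag{3}$$
holds for all bounded $f_i\ge0$. Define
$$\theta=\theta(P)=\min_{T\text{ dependent}}\ \sup\Big\{\sum_{i\in T}c_i:\ c\in[0,1]^T\text{ admissible}\Big\}.$$
This index measures how often rare events in dependent columns can occur together.

**Proposition 3.1.** *Let $\xi_1,\dots,\xi_r$ be the columns of a matrix with finitely many independent rows, each of law $P$ or $\mu^{\otimes r}$.*

*(i) We have $\kappa\le\theta\le\kappa+1$.*

*(ii) For every dependent $T$ and all functions $a_i$ with values in $[0,1]$,*
$$E\prod_{i\in T}a_i(\xi_i)\le\Big\{\max_{i\in T}Ea_i(\xi_i)\Big\}^{\theta}.$$

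*(iii) Let $\theta'>\theta$. For some number $m_0$ of rows, all of law $P$, there are a dependent $T$ and $[0,1]$-valued functions $a_i$ such that*
$$q_0:=\max_{i\in T}Ea_i(\xi_i)\in(0,1)\qquad\text{and}\qquad E\prod_{i\in T}a_i(\xi_i)\ge q_0^{\theta'}.$$

The index can be computed for noisy parities. For $r\ge3$ and $0<\eta\le1$, let
$$P_\eta(x)=2^{-r}(1+\eta x_1\cdots x_r),\qquad x\in\{-1,1\}^r .$$
Any $r-1$ coordinates of $P_\eta$ are independent.

**Proposition 3.2.** *Let $1<q\le r/(r-1)$, and put*
$$\eta_r(q)=\inf_{0<t\le1}t^{-r}\Big[\Big\{\frac{(1+t)^q+(1-t)^q}{2}\Big\}^{r/q}-1\Big].$$
*Then $\eta_r(q)\in(0,1]$ and $\theta(P_{\eta_r(q)})=r/q$. In particular, $\theta(P_\eta)$ takes every value in $[r-1,r)$.*

### 3.2 Unequal Bivariate Marginals

**Theorem 3.1.** *Suppose that $P$ is not pairwise independent. Fix $\beta\in(0,1]$ and let $b=\lfloor\beta p/r\rfloor$. There is $c>0$, depending on $P$ and $\beta$, with the following property. For all large $p$, all $J\ge1$ and $n,m\ge4J$, some additive test with $d=2J$ and $Q=2$ satisfies*
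$$\sup_F\pi(F,F)\le e^{-cJ},\qquad \min_{G\in\mathcal G(P,b)}\pi(F_0,G)\ge1-e^{-cJ}.$$

Here and below, $\sup_F$ ranges over all laws on $\mathbb R^p$.

### 3.3 Equal Bivariate Marginals

We state the main result for any number of blocks.

**Theorem 3.2.** *Suppose that $P$ is pairwise independent. Fix $\beta\in(0,1)$ and let $1\le b\le\beta p/r$.*

1. **[Trivial Power]** *For all $n,m$, every additive test with $d$ averages and precision $Q$ satisfies*
$$\min_{G\in\mathcal G(P,b)}\pi(F_0,G)\le\pi(F_0,F_0)+C\Big\{\frac{b^{1/\theta}\,d\log(3pQ)}{p}\Big\}^{1/2},\tag{4}$$
*where $C$ depends only on $r$ and $\beta$.*

2. **[Consistency]** *For every $\theta'>\theta$ there is a constant $C'$, depending on $P$ and $\theta'$, with the following property. If $n,m\ge C'\log p$, there are additive tests with*
$$d\le C'pb^{-1/\theta'}\log^3p,\qquad Q\le C'\log p,$$
*such that $\sup_F\pi(F,F)\to0$ and $\min_{G\in\mathcal G(P,b)}\pi(F_0,G)\to1$.*

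**Remark 3.1.** We prove (4) more generally, allowing $\psi_u$ to depend on $W_u,\dots,W_{(u+w)\wedge p}$ for an integer $0\le w\le(1-\beta)p/(4r)$. Hence sliding windows of this width do not avoid the bound. After relabelling coordinates, the same holds for a prespecified partition into groups of at most this size, as in [6].

Now take $b=\lfloor\beta p/r\rfloor$ with $\beta\in(0,1)$. Call $\gamma\ge0$ *attainable* if, for some sample sizes, additive tests of polynomial precision with $d\le p^\gamma$ have size tending to $0$ and worst-case power tending to $1$. Let $e(P)$ be the infimum of the attainable values. Theorems 3.1 and 3.2 and the two propositions give the following classification.

**Corollary 3.1.** *We have*
$$e(P)=\begin{cases}0,&P\text{ not pairwise independent},\\ 1-1/\theta(P),&P\text{ pairwise independent}.\end{cases}$$
*As $r$ and $P$ vary, the set of values of $e(P)$ is exactly $\{0\}\cup[1/2,1)$.*

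### 3.4 General Populations

The test in Theorem 3.2 is tailored to $P$. A simpler version needs no model. Let $\mathcal A(r,b,\delta)$ be the set of all pairs $(F,G)$ for which there are $b$ disjoint sets of $r$ coordinates, on each of which the marginals of $F$ and $G$ have Kolmogorov distance at least $\delta$.

**Theorem 3.3.** *Fix $r\ge3$ and $\beta\in(0,1)$, and let $b=\lfloor\beta p/r\rfloor$.*

1. **[Consistency]** *For every $\delta>0$ there is a constant $C'$ with the following property. If $n,m\ge C'\log p$, there are additive tests with $d\le C'p^{1-1/r}\log^3p$ and $Q\le C'\log p$ whose size tends to $0$ and whose power tends to $1$ uniformly on $\mathcal A(r,b,\delta)$.*

2. **[Trivial Power]** *For every $\gamma<1-1/r$ there is $\delta>0$ with the following property. For any sample sizes, level $\alpha$ additive tests of polynomial precision with $d\le p^\gamma$ have worst-case power at most $\alpha+o(1)$ on $\mathcal A(r,b,\delta)$.*

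## 4 Examples

The first two examples are the two parts of Example 4.4 in [20], where $\mu$ is Bernoulli$(1/2)$. The data are binary, so the four dissimilarities used there are functions of Hamming distances and no rounding is involved.

**Example 4.1.** Let $P$ be the law of a duplicated fair bit. The permutation tests of [20] are inconsistent in the regimes studied there. By Theorem 3.1, any prescribed level and power below one are attained with $d$, $n$ and $m$ independent of $p$.

**Example 4.2.** Let $P$ be the law of $(y',y'',\mathbb I\{y'=y''\})$ for independent fair bits $y',y''$. Here $\kappa=2$. The functions $a_i(x)=\mathbb I\{x=1\}$ have $Ea_i=1/2$ and $E\prod_ia_i=1/4$. Proposition 3.1 therefore gives $\theta=2$.

Let $b=\lfloor\beta p/3\rfloor$ with $0<\beta<1$. At polynomial precision, $o(\sqrt p/\log p)$ averages give trivial worst-case power for all $n$ and $m$. The same functions $a_i$ allow $\theta'=2$ in the proof of Theorem 3.2, so $O(\sqrt p\log^3p)$ averages suffice.

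**Example 4.3.** The condition $\beta<1$ cannot be removed from Theorem 3.2. If $p=3b$ in Example 4.2, every observation from $G$ has an even number of zeros. Under $F_0$ this has probability $1/2$. The coordinate sums of $J$ observations then distinguish the two laws with error $2^{-J}$.

## 5 Discussion and Conclusion

For hidden blocks covering a fixed fraction $\beta<1$ of the coordinates, and at polynomial precision, we draw three conclusions.

1. Averaging over coordinates does not confine a test to univariate marginals.
2. A test based on $p^{o(1)}$ averages can be uniformly consistent exactly when some bivariate marginals differ. Larger samples do not change this, although $O(\log p)$ observations contain enough information in every case.
3. Beyond bivariate marginals, the optimal exponent is attained by keeping selected coordinates separate and comparing their joint distributions.

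The lower bound counts averages and uses no other structure. For a full distance matrix and $b\asymp p$, it applies when $N^2\log p=o(p^{1-1/\theta})$. It therefore does not contain the results of [20], which reach $nm=o(p)$ for their particular statistics and allow dependent coordinates under $F$.

Two questions remain open here. One is the exact exponent when both populations have pairwise dependent blocks with the same bivariate marginals. The other is the gain from choosing a second set of summands after seeing a first set of averages.

## Appendix A: Technical Details

### A.1 Proof of Proposition 3.1

(i) The indicator of any $\kappa$ elements of a dependent set is admissible, by independence. A dependent set of size $\kappa+1$ has $\sum_ic_i\le\kappa+1$.

(ii) Let $c$ be admissible. By Jensen's inequality, (3) also holds under $\mu^{\otimes r}$. Integrating out one row at a time shows that it holds for $(\xi_i)_{i\in T}$. Since $a_i\le a_i^{c_i}$,
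$$E\prod_{i\in T}a_i\le\prod_{i\in T}(Ea_i)^{c_i}\le(\max_iEa_i)^{\sum_ic_i}.$$
Now optimize over $c$.

(iii) Let $T$ attain the minimum defining $\theta$, and suppose that the assertion fails for $T$. To each family $(a_i)$ with $E\prod_ia_i>0$, on any number of rows of law $P$, associate the vector
$$v_i=\log E\prod_{l\in T}a_l-\theta'\log Ea_i,\qquad i\in T.$$
By assumption, no such vector lies in $(0,\infty)^T$. The set of these vectors is closed under addition, because families defined on disjoint rows can be multiplied. Its convex hull therefore misses $(0,\infty)^T$. Otherwise a rational convex combination would lie there, and an integer multiple of it would belong to the set.

By separation, there is a probability vector $\omega$ with $\omega\cdot v\le0$ for all such $v$. With $c=\theta'\omega$, this says that
$$E\prod_{i\in T}a_i\le\prod_{i\in T}(Ea_i)^{c_i}\tag{5}$$
for all $[0,1]$-valued families. Taking one function equal to $1/2$ and the others equal to $1$ shows that $c_i\le1$.

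Let each $f_i\ge0$ take at most $J$ values. Then $f_i^{\otimes j}$ takes at most $(j+1)^J$ values. Expand $E\prod_i(f_i^{\otimes j})^{c_i}$ over the joint level sets, and apply (5) to their indicators. Since $t\,\mu^{\otimes j}(f_i^{\otimes j}=t)\le(Ef_i)^j$, we obtain
$$\Big(E\prod_if_i^{c_i}\Big)^j\le(j+1)^{Jr}\prod_i(Ef_i)^{jc_i}.$$
Taking $j$th roots and letting $j\to\infty$ proves (3) for simple functions. Monotone approximation proves it in general. Thus $c$ is admissible and $\sum_ic_i=\theta'>\theta$, a contradiction. ∎

### A.2 Proof of Proposition 3.2

The only dependent set is $\{1,\dots,r\}$. The admissible vectors form a convex set by Hölder's inequality, and this set is permutation invariant. It suffices to consider $c_i\equiv1/q$ with $q\ge1$.

By homogeneity, write $f_i(x)^{1/q}=1+t_ix$ with $|t_i|\le1$. Then (3) becomes
$$1+\eta\prod_it_i\le\prod_i\|1+t_ix\|_{L^q(\mu)}.$$
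Hölder's inequality gives $1+\eta\prod_it_i\le\prod_i(1+\eta|t_i|^r)^{1/r}$, with equality when the $t_i$ are equal and nonnegative. Hence $c$ is admissible exactly when $\eta\le\eta_r(q)$.

For $q>1$, the function minimized in $\eta_r(q)$ is positive and continuous. It is asymptotic to $r(q-1)t^{2-r}/2\to\infty$ as $t\to0$. The infimum is therefore positive and attained. Evaluating at a minimizer shows that $\eta_r(q')<\eta_r(q)$ for $1\le q'<q$, because the $L^q$ norm of a nonconstant nonnegative function is strictly increasing in $q$.

Finally, $t=1$ gives $\eta_r(q)\le2^{r(1-1/q)}-1\le1$ when $q\le r/(r-1)$. For $\eta=\eta_r(q)$, the largest admissible constant vector is thus $1/q$. ∎

### A.3 Proof of Theorem 3.1

Choose $i\ne j$ and $t,t'$ such that $\mathbb I\{\zeta_i\le t\}$ and $\mathbb I\{\zeta_j\le t'\}$ are correlated. Put $g(x)=(\mathbb I\{x\le t\},\mathbb I\{x\le t'\})^T$ and
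$$V^Y=\frac1{\sqrt p}\sum_{u=1}^p\big\langle g(y_{1u})-g(y_{2u}),\ g(y_{3u})-g(y_{4u})\big\rangle .$$
Define $V^X$ in the same way. The summands are integers in $[-2,2]$ and have mean zero. Summands $u$ and $u'$ have covariance $4\|\mathrm{cov}(g(y_u),g(y_{u'}))\|_F^2\ge0$.

The law of $V^Y$ is the same for all $G\in\mathcal G(P,b)$. By the central limit theorem for independent blocks, $V^X$ and $V^Y$ converge under $(F_0,G)$ to independent centred normal variables with variances $0<v<v'$. Hence, for some $\Delta>0$ and all large $p$,
$$\Pr(|V^Y|>|V^X|)\ge\tfrac12+2\Delta .$$
Under any null pair $(F,F)$, this probability is at most $1/2$ by symmetry.

Repeat the comparison on $J$ disjoint quadruples from each sample, and reject if the fraction of successes exceeds $1/2+\Delta$. Hoeffding's inequality bounds both errors by $e^{-2\Delta^2J}$. ∎

### A.4 Proof of Theorem 3.2, Part 1

We allow the windows of Remark 3.1. Constants $C$ depend only on $r$ and $\beta$. Put
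$$s=2d\log(3pQ),\qquad\varepsilon=s/p.$$
We may assume that $b^{1/\theta}\varepsilon\le1$ and $p\ge4r/(1-\beta)$, since otherwise (4) is trivial for large $C$.

**Step 1: adding one block at a time.** Choose intervals $I_1,\dots,I_r$ of $L=\lfloor p/r\rfloor-w$ coordinates, separated by gaps of $w$ coordinates. No summand involves two of these intervals. Order each interval uniformly at random, independently. For $j\le t$, let the $j$th coordinates of the $r$ intervals form a block of law $P$. This defines a random $G_t\in\mathcal G(P,t)$, with $G_0=F_0$. Let $\pi_t=E\pi(F_0,G_t)$.

We shall prove that, for $0\le t<b$,
$$|\pi_{t+1}-\pi_t|\le C\Big\{\varepsilon^\theta+\Big(\frac{\varepsilon^{\kappa+1}}p\Big)^{1/2}+\frac{\varepsilon^{1/2}}p+\frac1{p^2}\Big\}.\tag{6}$$
We have $2\le\theta\le\kappa+1$, $b\le p$ and $1/p\le\varepsilon\le1$. Summing (6) therefore gives
$$\pi_b-\pi_0\le C\{b\varepsilon^\theta+(b\varepsilon^\theta)^{1/2}+\varepsilon^{1/2}\}\le C(b^{1/\theta}\varepsilon)^{1/2},$$
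which implies (4).

Fix $t$. Each interval has $M=L-t\ge(1-\beta)p/(2r)$ unused coordinates. Condition on the auxiliary randomness, on the positions of the first $t$ blocks, and on all columns except these $rM$ unused ones. The conditioned variables have the same law at stages $t$ and $t+1$.

Let $\sigma_i$ be the sum of the summands that involve $I_i$. It is a function of the $M$ unused columns of $I_i$, and it takes at most $(2pQ+1)^d\le e^s$ values. The statistic $\Psi$ is a function of $(\sigma_1,\dots,\sigma_r)$.

At stage $t$, the unused columns are i.i.d. with law $\nu=\mu^{\otimes N}$, so the $\sigma_i$ are independent. From now on, $\Pr$ and $E$ refer to this law. At stage $t+1$, one uniformly chosen unused column of each interval is replaced. The replacements are distributed as the columns $\xi=(\xi_1,\dots,\xi_r)$ of a matrix with $n$ rows of law $\mu^{\otimes r}$ and $m$ rows of law $P$. Take $\xi$ independent of the $\sigma_i$, and write $E_\xi$ for expectation over $\xi$ alone.

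**Step 2: the likelihood ratio.** Let $\sigma$ be a finitely valued function of i.i.d. variables $W_1,\dots,W_M\sim\nu$. For each value $z$ of positive probability, define
$$f_z(x)=\frac1M\sum_{u=1}^M\frac{\Pr(\sigma=z\mid W_u=x)}{\Pr(\sigma=z)}.\tag{7}$$
This is the $\nu$-density of a uniformly chosen $W_u$ given $\sigma=z$.

Apply (7) to $\sigma_i$, and let $f_i$ be the random density obtained at $z=\sigma_i$. Each $\sigma_i$ has the same marginal law at both stages. Given the replacement columns, the $\sigma_i$ remain independent at stage $t+1$. The likelihood ratio of $(\sigma_1,\dots,\sigma_r)$ is therefore
$$\Lambda=E_\xi\prod_{i=1}^rf_i(\xi_i)=1+\sum_{T\text{ dependent}}E_\xi\prod_{i\in T}\{f_i(\xi_i)-1\}.\tag{8}$$
Nonempty independent sets contribute zero because $\int f_i\,d\nu=1$.

Call $z$ *rare* if $\Pr(\sigma=z)<e^{-2s}$. The next lemma, proved in Section A.5, splits $f_z-1$ into a bounded part and a part of small mass. Its point is that each part separately satisfies the bound (c). Norms are taken with respect to $\nu$.

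**Lemma A.1.** *Suppose that $\sigma$ takes at most $e^s$ values. There are bounded functions $h^\flat_z$ and $h^\sharp_z$, with $f_z-1=h_z^\flat+h_z^\sharp$ whenever $z$ is not rare, such that:*

*(a) for every $z$, we have $|h_z^\flat|\le2$, $\|h_z^\flat\|_2^2\le12s/M$ and $\|h_z^\sharp\|_1\le12s/M$;*

*(b) for every $x$, we have $E|h^\sharp_\sigma(x)|\le2$;*

*(c) for every $\chi\in L^2(\nu)$ and each $h\in\{h^\flat,h^\sharp\}$,*
$$E\Big(\int h_\sigma\chi\,d\nu\Big)^2\le\frac{169}M\|\chi\|_2^2 .$$

Let $h_i^\flat,h_i^\sharp$ be the resulting functions for $\sigma_i$. The probability that some $\sigma_i$ is rare is at most $re^{-s}\le rp^{-2}$. By (8), the total variation distance between the laws of $(\sigma_1,\dots,\sigma_r)$ at the two stages satisfies
$$E(1-\Lambda)_+\le\frac r{p^2}+\sum_{T\text{ dependent}}\ \sum_{A\subseteq T}E|U_{T,A}|,\tag{9}$$
where
$$U_{T,A}=E_\xi\prod_{l\in A}h_l^\sharp(\xi_l)\prod_{l\in T\setminus A}h_l^\flat(\xi_l).$$

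**Step 3: bounding the terms.** Put
$$a_l(x)=\tfrac16E\{|h_l^\sharp(x)|+h_l^\flat(x)^2\}.$$
By (a) and (b), $0\le a_l\le1$ and $\int a_l\,d\nu\le C\varepsilon$. Fix a dependent $T$, so that $|T|\ge\kappa+1\ge3$. There are three cases.

*Case 1: $A$ is dependent.* Independence of the $\sigma_l$, the bound $|h^\flat_l|\le2$ and Proposition 3.1(ii) give
$$E|U_{T,A}|\le C\,E_\xi\prod_{l\in A}a_l(\xi_l)\le C\varepsilon^\theta .$$

*Case 2: $A$ is nonempty and independent.* If $|A|\ge2$, choose $i\in A$. If $|A|=1$, choose $i\in T\setminus A$. In both cases $A'=A\setminus\{i\}$ is nonempty and $A'\cup\{i\}$ is independent. The second case uses pairwise independence. Put $B=T\setminus(A\cup\{i\})$ and
$$H(x)=E_\xi\Big[\prod_{l\in A'}h_l^\sharp(\xi_l)\prod_{l\in B}h_l^\flat(\xi_l)\ \Big|\ \xi_i=x\Big].$$
Then $U_{T,A}$ is the integral of $H$ against $h_i^\sharp$ or $h_i^\flat$, and $H$ is independent of $\sigma_i$. By (c),
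$$EU_{T,A}^2\le\frac{169}ME\|H\|_2^2 .$$
The Cauchy–Schwarz inequality gives
$$H(x)^2\le E_\xi\Big[\prod_{l\in A'}|h_l^\sharp(\xi_l)|\ \Big|\ \xi_i=x\Big]\;E_\xi\Big[\prod_{l\in A'}|h_l^\sharp(\xi_l)|\prod_{l\in B}h_l^\flat(\xi_l)^2\ \Big|\ \xi_i=x\Big].$$
The first factor equals $\prod_{l\in A'}\|h_l^\sharp\|_1\le C\varepsilon$. Hence
$$E\|H\|_2^2\le C\varepsilon\,E_\xi\prod_{l\in T\setminus\{i\}}a_l(\xi_l)\le C\varepsilon^{\kappa+1}.$$
For the last inequality, keep $\kappa$ of the factors, which are independent, and bound the others by $1$. Thus $E|U_{T,A}|\le C(\varepsilon^{\kappa+1}/p)^{1/2}$.

*Case 3: $A$ is empty.* Choose distinct $i,j\in T$, and put
$$K(x,x')=E_\xi\Big[\prod_{l\in T\setminus\{i,j\}}h_l^\flat(\xi_l)\ \Big|\ \xi_i=x,\ \xi_j=x'\Big].$$
Since $(\xi_i,\xi_j)\sim\nu\otimes\nu$,
$$U_{T,\emptyset}=\iint h_i^\flat(x)h_j^\flat(x')K(x,x')\,d\nu(x)\,d\nu(x').$$
The three random functions in this integral are independent. Applying (c) first to $\sigma_i$ and then to $\sigma_j$ gives
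$$EU_{T,\emptyset}^2\le\Big(\frac{169}M\Big)^2E\|K\|^2_{L^2(\nu\otimes\nu)}\le\frac{C\varepsilon}{p^2}.$$
The last step uses Jensen's inequality, (a), and the fact that $T\setminus\{i,j\}$ is nonempty.

Insert these bounds in (9) and average over the conditioning. This proves (6). ∎

### A.5 Proof of Lemma A.1

Let $\hat\nu$ be the empirical measure of $W_1,\dots,W_M$. For $\chi\in L^2(\nu)$, definition (7) gives
$$\int(f_z-1)\chi\,d\nu=E\Big[\int\chi\,d(\hat\nu-\nu)\ \Big|\ \sigma=z\Big].\tag{10}$$
By Jensen's inequality,
$$E\Big(\int(f_\sigma-1)\chi\,d\nu\Big)^2\le\frac{\|\chi\|_2^2}M.\tag{11}$$
Put $g_z=(f_z-2)_+$. Truncation need not preserve (11), so we correct it with a bounded function.

**Lemma A.2.** *There are functions $\rho_z$ with $0\le\rho_z\le1$ and $\int\rho_z\,d\nu\le\int g_z\,d\nu$ such that, for all $\chi\in L^2(\nu)$,*
$$E\Big(\int(g_\sigma-\rho_\sigma)\chi\,d\nu\Big)^2\le\frac{144}M\|\chi\|_2^2.\tag{12}$$

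Assume this for the moment. Set $h_z^\flat=h_z^\sharp=0$ for rare $z$. For other $z$, set
$$h_z^\flat=(f_z\wedge2)-1+\rho_z,\qquad h_z^\sharp=g_z-\rho_z .$$
Property (c) follows from (11), (12) and the triangle inequality. Property (b) follows from $Eg_\sigma(x)\le Ef_\sigma(x)\le1$.

For (a), the conditional law of $(W_1,\dots,W_M)$ given $\sigma=z$ has relative entropy $-\log\Pr(\sigma=z)$ with respect to $\nu^{\otimes M}$. Relative entropy with respect to a product measure is superadditive, and it is convex. Hence $\int f_z\log f_z\,d\nu\le2s/M$ when $z$ is not rare.

We use the elementary inequality
$$(t-1)^2\le\tfrac23(t+2)(t\log t-t+1),\qquad t\ge0,$$
from the usual proof of Pinsker's inequality [17, Section 2.4]. Treating $t\le2$ and $t\ge2$ separately, it gives
$$\{(t\wedge2)-1\}^2+(t-2)_+\le3(t\log t-t+1).$$
Therefore $\|(f_z\wedge2)-1\|_2^2+\|g_z\|_1\le6s/M$. Since $\|\rho_z\|_2^2\le\|\rho_z\|_1\le\|g_z\|_1$, property (a) follows. ∎

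*Proof of Lemma A.2.* Let
$$\mathcal R_z=\Big\{\rho:\ 0\le\rho\le1,\ \int\rho\,d\nu\le\int g_z\,d\nu\Big\}.$$
This set is convex and weakly compact in $L^2(\nu)$. For each $\chi$, the left side of (12) is convex and weakly continuous on the finite product $\prod_z\mathcal R_z$. By compactness, it suffices to satisfy (12) for finitely many unit vectors $\chi_1,\dots,\chi_J$. By the minimax theorem, it then suffices to satisfy each weighted average of these $J$ inequalities separately.

Fix weights $\omega_j\ge0$ with sum $1$. Put $\boldsymbol\chi=(\sqrt{\omega_j}\chi_j)_{j\le J}$ and $\tau(x)=|\boldsymbol\chi(x)|$, so that $\int\tau^2d\nu=1$. We must show that $ED_\sigma^2\le144/M$, where
$$D_z=\min_{\rho\in\mathcal R_z}\Big|\int(g_z-\rho)\boldsymbol\chi\,d\nu\Big|=\max_{|v|\le1}\ \min_{\rho\in\mathcal R_z}\int(g_z-\rho)\langle v,\boldsymbol\chi\rangle\,d\nu .$$
The second expression is the dual formula for the distance to a compact convex set.

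Put $\gamma=\int g_z\,d\nu$. If $\gamma=0$, then $D_z=0$. Otherwise fix $v$, write $y=\langle v,\boldsymbol\chi\rangle$, and choose $\lambda\ge0$ and $\rho\in\mathcal R_z$ as follows.

- If $\nu(y>0)\le\gamma$, take $\lambda=0$ and $\rho=\mathbb I\{y>0\}$.
- Otherwise take $\lambda$ with $\nu(y>\lambda)\le\gamma\le\nu(y\ge\lambda)$. Let $\rho$ equal $1$ on $\{y>\lambda\}$ and $0$ on $\{y<\lambda\}$. On $\{y=\lambda\}$, give it a constant value such that $\int\rho\,d\nu=\gamma$.

In both cases $\int\rho y\,d\nu=\lambda\gamma+\int(y-\lambda)_+\,d\nu$. Since $0\le g_z\le f_z$, we also have $\int g_zy\,d\nu\le\lambda\gamma+\int f_z(y-\lambda)_+\,d\nu$. Subtracting and using (10), we obtain
$$D_z\le E[V\mid\sigma=z],\qquad V=\sup_{|v|\le1,\ \lambda\ge0}\Big|\int(\langle v,\boldsymbol\chi\rangle-\lambda)_+\,d(\hat\nu-\nu)\Big|.$$
It remains to prove that $EV^2\le144/M$.

Let $\epsilon_1,\dots,\epsilon_M$ be independent random signs, and write $\|\cdot\|$ for the $L^2$ norm of a random variable. We use the contraction principle [15, Theorem 4.12]. It states that, for bounded $\mathcal T\subset\mathbb R^M$ and a $1$-Lipschitz function $\phi$ with $\phi(0)=0$,
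$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_u\epsilon_u\phi(t_u)\Big|\Big\|\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_u\epsilon_ut_u\Big|\Big\|.$$
Since $y\le\tau$, we have $(y-\lambda)_+=\{y-(\lambda\wedge\tau)\}_+$. Write $\tau_u=\tau(W_u)$. Symmetrization, followed by contraction conditionally on the data, gives
$$\|V\|\le\frac4M\Big(\Big\|\,\Big|\sum_u\epsilon_u\boldsymbol\chi(W_u)\Big|\,\Big\|+\Big\|\sup_{\lambda\ge0}\Big|\sum_u\epsilon_u(\lambda\wedge\tau_u)\Big|\Big\|\Big).$$
The first norm equals $\sqrt M$.

For the second, condition on the data, discard indices with $\tau_u=0$, and order the rest so that $\tau_u$ is nondecreasing. Then $\lambda\wedge\tau_u=\tau_u\min(1,\lambda/\tau_u)$, and the multipliers are nonincreasing and lie in $[0,1]$. Summation by parts bounds the supremum by $\max_j|\sum_{u\le j}\epsilon_u\tau_u|$. By Doob's inequality, the second norm is at most $2\sqrt M$.

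Thus $\|V\|\le12/\sqrt M$. ∎

### A.6 Proof of Theorem 3.2, Part 2

**The test.** The parameters are $\delta>0$, $q\in(0,1]$ and a function $a$ of one column with values in $[0,1]$.

Kiefer and Wolfowitz [13] proved that there are $C_r,c_r>0$ with the following property. For every law in dimension at most $r$, the empirical distribution function of $\ell$ observations has uniform error greater than $t$ with probability at most $C_re^{-c_r\ell t^2}$; see also [14]. There are at most $p^r$ nonempty sets of at most $r$ coordinates. We can therefore choose $\ell=O(\delta^{-2}\log p)$ so that the following event $\mathcal E$ has probability at least $1-1/p$ under every $(F,G)$: on all these sets, the empirical distribution functions of the first $\ell$ observations of both samples have uniform error at most $\delta/5$.

Given the data, select each coordinate $u$ independently with probability $a(W_u)$. Independently of everything else, assign each coordinate uniformly to one of $D=\lceil pq\log p\rceil$ cells. For each cell, record two quantities:

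- the number of selected coordinates in it;
- the sum, over these coordinates, of the vector of ranks of the $2\ell$ observations used in $\mathcal E$.

The rank of an entry is the number of the $2\ell$ entries in its column that do not exceed it. The record has the form (2), with $d=D(2\ell+1)$ and $Q=2\ell$.

A cell with count one reveals the ranks of a single coordinate. The two sample Kolmogorov statistic of a set of coordinates is a function of their ranks. Reject if this statistic exceeds $\delta/2$ for some collection of at most $r$ cells with count one.

**Size and power.** If $F=G$, the test does not reject on $\mathcal E$, so its size is at most $1/p$. Now suppose that the following two conditions hold.

(S1) The expected number of selected coordinates is at most $rpq$.

(S2) With probability at least $1-1/p$, every member of some set of at most $r$ coordinates, on which $F$ and $G$ have Kolmogorov distance at least $\delta$, is selected.

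Choose such a set without looking at the cells. The probability that one of its members shares a cell with another selected coordinate is at most $r\cdot rpq/D\le r^2/\log p$. If no member does and $\mathcal E$ holds, the statistic of this set is at least $3\delta/5$. The power is therefore at least $1-2/p-r^2/\log p$.

**Choice of parameters.** Take $T,m_0,a_i,q_0$ from Proposition 3.1(iii). Let $\delta>0$ be the Kolmogorov distance between the $T$-marginal of $P$ and $\mu^{\otimes|T|}$. Let $j\ge0$ be the largest integer with
$$q_0^{j\theta'}\ge\min(1,b^{-1}\log p),$$
and put $q=q_0^j$. Then $j=O(\log p)$ and $q\le q_0^{-1}(b^{-1}\log p)^{1/\theta'}$, which gives the stated bound on $d$.

Let $a=\max_{i\in T}a_i^{\otimes j}$, applied to the first $jm_0$ observations of the second sample. Under any $G\in\mathcal G(P,b)$ we have $Ea(W_u)\le rq$, so (S1) holds.

If $j=0$, every coordinate is selected. Otherwise, the members of a block indexed by $T$ are all selected with probability at least $q^{\theta'}\ge b^{-1}\log p$, independently across the $b$ blocks. In both cases (S2) holds. ∎

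### A.7 Proof of Theorem 3.3

1. Use the test of Section A.6 with the constant function $a\equiv q=(b^{-1}\log p)^{1/r}$, which is at most $1$ for large $p$. Condition (S1) is immediate. Each of the $b$ disjoint sets is selected in full with probability $b^{-1}\log p$, independently, so (S2) holds. The number of averages is $O(p^{1-1/r}\log^3p)$.

2. By Proposition 3.2, choose $\eta$ such that $1-1/\theta(P_\eta)>\gamma$. The distribution functions of $P_\eta$ and of the uniform law on $\{-1,1\}^r$ differ by $\delta=\eta2^{-r}$ at $(-1,\dots,-1)$. Hence $(F_0,G)\in\mathcal A(r,b,\delta)$ for every $G\in\mathcal G(P_\eta,b)$, and (4) gives the result. ∎
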